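# NP-Hardness of the Linear Programming Bound on Mixed Level Orthogonal Arrays with Parameters Given in Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a mixed level orthogonal array is bounded below by the Rao bound and by Delsarte's linear programming (LP) bound, which is at least as strong. Özbudak and Sezer gave fast algorithms for the first. We prove that the second is NP-hard to compute at every fixed strength $t\ge2$, when the alphabet sizes and block lengths are written in binary. Even deciding whether it equals the Rao bound is NP-hard. This holds at strength four with only three alphabets, and at strength two with an unrestricted number of alphabets. The proofs express equality of the bounds as a moment problem on the integer zeros of the Lloyd polynomial. The same method gives an unconditional result at strength four: for fixed alphabet sizes and block proportions that meet explicit conditions, the two bounds coincide at all large row lengths.

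## 1. Introduction

An orthogonal array lists the runs of an experiment so that any $t$ factors appear in all their combinations equally often. In a mixed level array the $n$ factors fall into $\sigma$ blocks, and block $j$ has $l_j$ factors with $s_j$ values each. One wants to know how small the number of runs can be. The classical lower bound is due to Rao [14]. Delsarte's linear program [3], put in mixed level form by Sloane and Stufken [15], gives a bound that is never smaller; see also [5]. The same program is a standard tool for codes over mixed alphabets [2, 16].

Özbudak and Sezer [10] observed that the sum defining the Rao bound becomes expensive as $\sigma$ grows. They replaced it by a fast recursion, a large deviations estimate and a simulation algorithm, and did the same for a Gilbert–Varshamov bound. The natural next step is an efficient evaluation of the LP bound, whose program has $\prod_j(l_j+1)$ variables. Short of that, one would like to test quickly whether solving the program would gain anything.

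We take the numbers $s_j,l_j$ in binary as the input. At fixed strength, the bounds of [10] can be computed from this input in polynomial time. We show that neither task above can be done in polynomial time unless P = NP.

- At strength four with three alphabets, it is NP-hard to decide whether the LP bound equals the Rao bound (Theorem 5.2). This remains so when the Rao bound satisfies the usual divisibility conditions on the size of an array.
- At strength two with $\sigma$ unrestricted, it is NP-hard to distinguish equality with the Rao bound $R$ from an improvement of at least $R^{1-\varepsilon}$, for any fixed $\varepsilon>0$ (Theorem 6.2).
- Computing the LP bound is NP-hard at every fixed strength $t\ge2$, and four alphabets suffice when $t\ge4$ (Theorem 7.2).

The binary encoding matters. For fixed $\sigma$ the program can be solved in time polynomial in $n$ and the $\log s_j$. We prove nothing against such a running time for unrestricted $\sigma$.

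The proofs start from Lloyd's theorem [8, 3], of which Heden [6] gave a mixed level version. It makes integer zeros of a certain polynomial necessary for the Rao bound to be attained. A reduction also needs a converse for the linear program, in which enough integer zeros give a solution of all of Delsarte's inequalities. Proposition 2 is such a converse. It also shows that, for the alphabet sizes in the first example of [10] and all large equal block lengths, linear programming does not improve the Rao bound of strength four at all.

The closest earlier work we know concerns the largest probability that $t$-wise independent events of equal probability all occur [12, 1]. This is a relaxation of the LP with one alphabet. We know of no earlier hardness result for the LP bound. Our reductions borrow three ideas. Manders and Adleman [9] encoded subset sums in modular square roots. Pitowsky [13] proved that recognizing the second moments of random bits is NP-hard. Paz and Schnorr [11] approximated an arbitrary lattice by one defined by a single congruence.

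The paper is arranged as follows. Section 2 defines the bounds, and Section 3 represents their equality as a moment problem. Section 4 analyzes that problem asymptotically at strength four. Sections 5 and 6 give the two reductions, and Section 7 carries them to other strengths. Section 8 contains examples.

## 2. Definitions and Bounds

Let $s_1,\dots,s_\sigma\ge2$ be distinct, let $n=\sum_j l_j$, and let $G=\prod_j\mathbb Z_{s_j}^{l_j}$.

**Definition 2.1.** An $OA(N,s_1^{l_1}\cdots s_\sigma^{l_\sigma},t)$ is a list of $N$ elements of $G$, called rows, such that any $t$ coordinates of a uniformly chosen row are independent and uniform.

A character $\chi$ of $G$ has *type* $k=(k_1,\dots,k_\sigma)$ if it is nontrivial on exactly $k_j$ coordinates of block $j$. Its *weight* is $|k|=\sum_j k_j$. There are
$$d_k=\prod_j\binom{l_j}{k_j}(s_j-1)^{k_j}$$
characters of type $k$. For even $t$, the Rao bound is $N\ge R_t:=\sum_{|k|\le t/2}d_k$. With $V_j=l_j(s_j-1)$ and $V=\sum_jV_j$,
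$$R_2=1+V,\qquad R_4=1+V+\tfrac12\Big(V^2-\sum_jl_j(s_j-1)^2\Big).\tag{1}$$

### 2.1. The linear programming bound

For a probability measure $P$ on $G$, put $\hat P(\chi)=\sum_xP(x)\chi(x)$. Call $P$ *feasible* if $\hat P(\chi)\ge0$ for all $\chi$, and $\hat P(\chi)=0$ for all $\chi$ of weight $1,\dots,t$. The LP bound is
$$D_t=1\big/\max\{P(0):P\text{ feasible}\}.$$
The difference of two independent rows of an array has a feasible law with $P(0)\ge1/N$, so $N\ge D_t$.

Let $y_j(x)$ be the number of zeros of $x$ in block $j$, so that $y(0)=l=(l_1,\dots,l_\sigma)$. Averaging $P$ over the level sets of $y$ averages $\hat P$ over each type. We may therefore assume that $P(x)$ depends only on $y(x)$, which gives the usual program of [15].

Since $G$ is isomorphic to its dual, we can also regard $\hat P$ as the unknown. This shows that $|G|/D_t$ is the LP bound for codes in $G$ of minimum distance $t+1$. Thus $D_t=R_t$ also means that linear programming does not improve the sphere packing bound.

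### 2.2. Computational complexity

All $s_j$ and $l_j$ are given in binary. To compute $R_t$, multiply the polynomials $(1+(s_j-1)z)^{l_j}$, discard the powers above $t/2$, and add the remaining coefficients. This is the recursion of [10] performed one block at a time. Its cost is polynomial in $t$ and the input length. The Gilbert–Varshamov sum is handled in the same way.

## 3. Expectation Representation

Let $t$ be even and write $R=R_t$. Let $\mathbb E$ denote expectation for uniform $x\in G$, under which the $y_j$ are independent binomial$(l_j,1/s_j)$ variables. Let $\mathcal P_r$ be the space of real polynomials in $y$ of degree at most $r$.

The sum of all characters of weight at most $t/2$ is a polynomial $K\in\mathcal P_{t/2}$, the *Lloyd polynomial*. We have $K(l)=R$, and Fourier inversion gives
$$\mathbb E[Kf]=f(l)\qquad(f\in\mathcal P_{t/2}).\tag{2}$$
The nontrivial characters of $\mathbb Z_s$ sum to $s-1$ at zero and to $-1$ elsewhere. Hence, with $X=\sum_js_jy_j-n+1$,
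$$K=X\quad(t=2),\qquad K=\frac{X(X+1)}2-\sum_j\binom{s_j}2y_j\quad(t=4).\tag{3}$$

Define a linear functional on $\mathcal P_t$ by
$$\tilde{\mathbb E}f=\frac{R\,\mathbb Ef-f(l)}{R-1}.\tag{4}$$
Then $\tilde{\mathbb E}1=1$, and by (2) the functional vanishes on $K\mathcal P_{t/2}$.

Let $\phi_\chi(y)$ be the average of $\chi(x)$ over the $x$ with $y(x)=y$. For $\chi$ of type $k$ it is standard [3] that
$$\phi_\chi=p_k/\sqrt{d_k}.\tag{5}$$
Here $p_k$ is the product over $j$ of the orthonormal polynomial of degree $k_j$ for the law of $y_j$, with positive leading coefficient.

**Proposition 1.** *We have $D_t\ge R$. Moreover:*

*(a) If $D_t=R$, then $\tilde{\mathbb E}$ is expectation under a probability measure on the integer zeros of $K$ with $0\le y_j\le l_j$.*

*(b) Suppose such a measure exists, and that on its support $|\phi_\chi|\le1/R$ for all $\chi$ of weight greater than $t$. Then $D_t=R$.*

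*Proof.* A feasible $P$ gives every $f\in\mathcal P_t$ the expectation $\mathbb Ef$. By (2),
$$R=\mathbb EK^2=R^2P(0)+\sum_{x\ne0}P(x)K(y(x))^2.$$
So $P(0)\le1/R$. If equality holds, the law of $y$ given $x\ne0$ is the measure required in (a).

For (b), let $x=0$ with probability $1/R$. Otherwise draw $y$ from the given measure, and draw $x$ uniformly subject to $y(x)=y$. If $\chi$ has weight $1,\dots,t$, then $\phi_\chi\in\mathcal P_t$, and (4) gives $\hat P(\chi)=\mathbb E\phi_\chi=0$. If its weight exceeds $t$, then $\hat P(\chi)\ge1/R-(1-1/R)/R>0$. ∎

## 4. Asymptotic Analysis

In this section $t=4$ and $\sigma\ge3$ is fixed. We consider a sequence of parameter sets with $n\to\infty$ and
$$3\le s_j=n^{o(1)},\qquad l_j=n^{1-o(1)}.\tag{6}$$

### 4.1. The zeros of the Lloyd polynomial

Define the weighted mean and variance of the alphabet sizes by
$$\bar s=\sum_j\frac{V_j}Vs_j,\qquad\rho^2=\sum_j\frac{V_j}V(s_j-\bar s)^2.$$
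Since $\min_jV_j/(4V)\le\rho^2\le\max_js_j^2$, both $\rho$ and $1/\rho$ are at most $n^{o(1)}$.

The variables $\xi_j=(s_jy_j-l_j)/\sqrt{V_j}$ have mean zero and variance one. Make an orthogonal change from $\xi$ to $(u,v,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{\sigma-2}$, where
$$u=\sum_j\sqrt{V_j/V}\,\xi_j,\qquad v=\rho^{-1}\sum_j(s_j-\bar s)\sqrt{V_j/V}\,\xi_j.$$
The point $y=l$ becomes $(\sqrt V,0,0)$. Furthermore,
$$X=1+\sqrt V\,u,\qquad \sum_js_j(s_j-1)y_j=V+(\bar s-1)\sqrt V\,u+\rho\sqrt V\,v.\tag{7}$$
Substituting in (3) gives
$$2K=(X-\bar s/2+1)^2-V-\rho\sqrt V\,v+2-(\bar s/2-2)^2.$$

Put $X_\pm=\bar s/2-1\pm\sqrt V$. Along a sequence of real zeros of $K$, the coordinate $v$ is bounded exactly when $X=X_\pm+O(\rho)$ for one of the signs. In that case
$$X=X_\pm\pm\rho v/2+o(\rho),\qquad u=\pm1+o(1).\tag{8}$$

Let $\Gamma\subseteq\mathbb Z^2$ be the lattice generated by the vectors $\big(s_j,\binom{s_j}2\big)$. Its index is the greatest common divisor of their $2\times2$ minors,
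$$\Delta=\gcd_{i<j}\ s_is_j(s_i-s_j)/2.$$
Call an integer $X$ *admissible* if $\big(X+n-1,\ X(X+1)/2\big)\in\Gamma$. By (3), the admissible integers are exactly the values of $X$ at the zeros of $K$ in $\mathbb Z^\sigma$.

### 4.2. Convergence analysis

**Proposition 2.** *Assume (6).*

*(a) For large $n$, if $D_4=R_4$, then an admissible integer lies within $2\rho$ of $X_+$ or $X_-$.*

*(b) Suppose that for each sign there is a probability law on $\mathbb R$ with infinite support $A_\pm$ and first four moments $0,1,0,3$. Suppose also that for every $v_0\in A_\pm$ there is a sequence of admissible integers $X=X_\pm\pm\rho v_0/2+o(\rho)$. Then $D_4=R_4$ for all large $n$.*

*Proof.* (a) We have $\tilde{\mathbb E}v^2=R/(R-1)<4$. Proposition 1(a) gives an integer zero with $|v|\le2$, and (8) applies.

(b) We find the limit of $\tilde{\mathbb E}$, represent it on finitely many points, and move these points to integer zeros.

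*The limit.* The variances of the $y_j$ tend to infinity, so the moments of $(u,v,\zeta)$ under $\mathbb E$ tend to those of a standard Gaussian vector. By (1), $R/V^2\to1/2$. Among monomials of degree at most four, the subtracted term in (4) therefore affects the limit only for $u^4$, where it changes $3$ to $1$.

Thus $\tilde{\mathbb E}$ converges to expectation $\mathbb E_\infty$ under the following law. The variable $u$ is a uniform sign. Given $u=\pm1$, the variable $v$ has the law assumed for that sign. The vector $\zeta$ is an independent standard Gaussian. Let $\Omega$ be the support of this law.

*Each point of $\Omega$ is a limit of integer zeros.* Take $(\pm1,v_0,\zeta_0)\in\Omega$ and the admissible integers $X$ of the hypothesis. Consider the equations
$$\sum_js_jy_j=X+n-1,\qquad\sum_j\binom{s_j}2y_j=X(X+1)/2.$$
By (7), they fix $u$ and $v$ and leave $\zeta$ free. By (8), $(u,v)\to(\pm1,v_0)$.

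The equations have an integer solution because $X$ is admissible. Cramer's rule gives $\sigma-2$ independent integer solutions of the homogeneous system, each of length $O(\max_js_j^3)$. Hence every real solution is within $n^{o(1)}$ of an integer solution. In the coordinates $\xi$ this distance is at most $n^{-1/2+o(1)}$, so we can arrange $\zeta\to\zeta_0$. These zeros have bounded $\xi$, and so satisfy $0\le y_j\le l_j$ for large $n$.

*Exact moments.* Let $\mathcal Q$ be spanned by the monomials in $(u,v,\zeta)$ of degree at most four in which $u$ has exponent at most one. Since $K$ is $Vu^2/2$ plus an affine function, $\mathcal P_4=\mathcal Q\oplus K\mathcal P_2$. No nonzero member of $\mathcal Q$ vanishes on $\Omega$, because both sets $A_\pm$ are infinite.

It follows that $\mathbb E_\infty$ is interior to the convex cone in $\mathcal Q^*$ generated by evaluations at points of $\Omega$. Otherwise separation would give a nonzero $f\in\mathcal Q$ with $f\ge0$ on $\Omega$ and $\mathbb E_\infty f\le0$, and this $f$ would vanish on $\Omega$.

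Choose a simplex in the cone with $\mathbb E_\infty$ in its interior. Its vertices are nonnegative combinations of evaluations at finitely many points. Replace these points by integer zeros converging to them. For large $n$, the perturbed simplex contains $\tilde{\mathbb E}|_{\mathcal Q}$. We obtain a probability measure on these zeros that represents $\tilde{\mathbb E}$ on $\mathcal Q$. It also does so on $K\mathcal P_2$, where both functionals vanish.

*Delsarte's inequalities.* Let $y$ be one of these zeros and put $r=\sigma+5$. Uniformly in $k$,
$$d_k\ge n^{\min(|k|,r)-o(1)}.$$
Indeed, the binomial coefficient supplies the bound in blocks with $k_j\le l_j-r$. In the other blocks we use $(s_j-1)^{k_j}\ge2^{l_j-r}$.

For $5\le|k|\le r$, the polynomial $p_k$, written in $\xi$, converges to a product of Hermite polynomials. Hence $p_k(y)=O(1)$.

For $|k|>r$ we use $\mathbb Ep_k^2=1$. By the local limit theorem, the point $y$ has probability at least $n^{-\sigma/2-o(1)}$. Hence $|p_k(y)|\le n^{\sigma/4+o(1)}$.

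In both cases (5) gives $|\phi_\chi(y)|\le n^{-5/2+o(1)}$, whereas $R=n^{2+o(1)}$. Proposition 1(b) applies. ∎

**Theorem 4.1.** *Fix $\sigma\ge3$ distinct alphabet sizes $s_j\ge3$, and let $l_j/n\to a_j>0$. Suppose that $\Delta=1$, and that the variance of the $s_j$ under weights proportional to $a_j(s_j-1)$ exceeds $5/3$. Then $D_4=R_4$ for all large $n$.*

*Proof.* Every integer is admissible. Suppose the conclusion fails along a subsequence, and refine it so that the fractional parts of $X_\pm$ converge. Put $h=\lim2/\rho$, so that $5h^2/12<1$. The approximation hypothesis of Proposition 2(b) then holds for suitable translates $A_\pm$ of $h\mathbb Z$. It remains to put a law of full support with moments $0,1,0,3$ on any such translate.

We use the classical argument behind Sheppard's corrections. Let $U$ be a sum of five independent uniform variables on $[-h/2,h/2]$. It has variance $5h^2/12$ and fourth cumulant $-h^4/24$. Let $Z$ be an independent mixture of two centered Gaussians, with variance $1-5h^2/12$ and fourth cumulant $h^4/24$. Such a mixture exists: its fourth cumulant is three times the variance of the mixing variance, which can be prescribed freely.

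The density $f$ of $U+Z$ is positive, smooth and rapidly decreasing, and has moments $0,1,0,3$. Its Fourier transform vanishes to order five at the nonzero multiples of $2\pi/h$. By Poisson summation, the weights $hf(v)$ on any translate of $h\mathbb Z$ have total mass one and the same four moments. Proposition 2(b) now gives a contradiction. ∎

## 5. Three Alphabets

When one block is much longer than the others, $\rho$ can be much smaller than $\Delta$. Proposition 2 then asks whether a congruence has solutions in a short interval. We use this to encode PARTITION, which is NP-complete [4]: given nonnegative integers $\alpha_1,\dots,\alpha_m$, are there signs $\epsilon_i$ with $\sum_i\epsilon_i\alpha_i=0$?

### 5.1. A quadratic congruence

The construction is a gap version of the idea in [9]. Put $W=2+2\sum_{i\le m}\alpha_i$, and append the numbers $\alpha_{m+i}=2^{-i-1}$ for $1\le i\le2m$.

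For $i\le3m$, let $q_i$ be the least power of the $i$th odd prime that is at least $3m4^mW$. Choose an integer $c_i$ coprime to $q_i$ with $|c_i-q_i\alpha_i/W|\le1$. Set
$$b=\prod_iq_i,\qquad\theta=\sum_ic_ib/q_i,\qquad L=b/W.$$

**Lemma 5.1.** *Consider the integer solutions of $X^2\equiv\theta^2\pmod b$. If a partition exists, every point of $[-L/2,L/2]$ is within $2\cdot4^{-m}L$ of a solution. If none exists, every solution is at distance at least $L/4$ from $b\mathbb Z$.*

*Proof.* The number $\theta$ is a unit modulo each odd prime power $q_i$. So the solutions are $X\equiv\sum_i\epsilon_ic_ib/q_i\pmod b$, with arbitrary signs. Each such sum is within $4^{-m}L$ of $L\sum_{i\le3m}\epsilon_i\alpha_i$.

The signed sums of the appended numbers are the odd multiples of $2^{-2m-1}$ in $(-1/2,1/2)$. This proves the first claim. If there is no partition, then $1/2<|\sum_{i\le3m}\epsilon_i\alpha_i|<W/2$ for all signs, which proves the second. ∎

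### 5.2. The parameters of the array

Take
$$(s_1,s_2,s_3)=(b+2,\ 2b+2,\ 3b+2).$$
As $b$ is odd, the numbers $b+1$, $b+2$ and $3b+2$ are pairwise coprime. Up to sign, the three minors defining $\Delta$ are $b$ times their pairwise products. So $\Delta=b$.

Each generator $(x,w)$ of $\Gamma$ satisfies $2w\equiv x\pmod b$. This congruence defines a lattice of index $b$, which must therefore be $\Gamma$. Hence
$$X\text{ is admissible}\iff X^2\equiv n-1\pmod b.\tag{9}$$

**Theorem 5.2.** *For $\sigma=3$ and parameters given in binary, deciding whether $D_4=R_4$ is NP-hard. It remains so on inputs for which $(s_1s_2s_3)^4$ divides $R_4$.*

*Proof.* Put
$$M=\Big\lceil\frac{b^{2m+2}}{2\cdot4^mW^2(b+1)(3b+1)}\Big\rceil,\qquad l_1=(3b+1)M,\qquad l_3=(b+1)M,$$
so that $V_1=V_3$. Let $l_2$ be the least positive integer for which $V\ge b^{2m+2}$ and $n-1\equiv\theta^2\pmod b$. Then $V=b^{2m+2}+O(b^2)$.

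We next arrange the divisibility. Adding $(6b+3,\,-6b-4,\,2b+1)$ to $l$ leaves $V$ unchanged and increases $n$ by $2b$. By (1), it increases $R_4$ by $b(2b+1)$. Since $b$ is an odd multiple of $3$, this increment is coprime to $s_1s_2s_3$. Solving a linear congruence gives a multiple of this vector, with multiplier less than $(s_1s_2s_3)^4$, whose addition makes $(s_1s_2s_3)^4$ divide $R_4$. The $l_j$ change by at most $b^{O(1)}$. The whole construction takes polynomial time.

Consider any sequence of instances with $m\to\infty$. Each $l_j$ is $b^{2m+O(1)}$, so (6) holds. Moreover,
$$\sqrt V=b^{m+1}+o(1),\qquad\bar s=2b+2+o(1),\qquad\rho=(1+o(1))\,2^{-m}L\to\infty.$$
The last relation follows from $\rho^2=b^2(V_1+V_3)/V-(\bar s-s_2)^2$. In particular, both $X_+$ and $X_-$ are within $o(1)$ of multiples of $b$.

Suppose that all instances in the sequence have partitions. By (9) and Lemma 5.1, for each fixed real $v_0$ there are admissible integers within $O(4^{-m}L)=o(\rho)$ of $X_\pm\pm\rho v_0/2$. Proposition 2(b), with the Gaussian law for both signs, gives $D_4=R_4$ eventually.

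Suppose instead that none has a partition. Then all admissible integers are at distance at least $L/4-o(1)$ from $X_\pm$, and this eventually exceeds $2\rho$. Proposition 2(a) gives $D_4>R_4$ eventually.

There is therefore an absolute constant $m_0$ such that the reduction is correct on every instance with $m\ge m_0$. Smaller instances are padded with zeros. ∎

## 6. Strength Two

At strength two, the integer zeros of $K$ form a coset of a lattice, if there are any. We first construct a hard second moment problem on $\mathbb Z^m$, in the manner of [13]. We then choose the alphabets so that this lattice reproduces it.

### 6.1. A moment problem

Take a graph with $\nu\ge2$ vertices and put $m=3\nu+1$. Use one variable $z_*$, and one variable $z_i$ for each pair $i$ consisting of a vertex and one of three colors. Two distinct pairs *conflict* if they have the same vertex, or if they have the same color and adjacent vertices.

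Let $p=m^{-2}$. Define a linear functional $F_0$ on quadratic polynomials by $F_0(1)=1$ and
$$F_0(z_*)=F_0(z_*^2)=p,\qquad F_0(z_*z_i)=p/3,\qquad F_0(z_i)=F_0(z_i^2)=mp.$$
For $i\ne j$, let $F_0(z_iz_j)$ be $0$ if the pairs conflict and $p$ otherwise. Define also
$$Q(z)=\sum_{\{i,j\}\text{ conflicting}}z_iz_j+z_*\Big(\nu-1-\sum_iz_i\Big)+2m^2\Big(z_*(z_*-1)+\sum_iz_i(z_i-1)\Big).$$
Direct substitution gives $F_0(Q)=-p$.

**Lemma 6.1.** *If the graph is 3-colorable, then $F_0$ is expectation under a law on $\{0,1\}^m$. Otherwise $Q\ge0$ on $\mathbb Z^m$.*

*Proof.* Given a proper coloring, permute its colors at random and take its indicator vector together with $z_*=1$. Give these vectors total mass $p$. Add mass at $e_i+e_j$ for each nonconflicting pair until the moment of $z_iz_j$ is $p$. Then add mass at each $e_i$ until the mean of $z_i$ is $mp$. The mass used is at most $\sum_iF_0(z_i)<1$. Put the rest at $0$.

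If there is no proper coloring, a set of pairs without conflicts has at most $\nu-1$ members. A set with $c$ conflicts therefore has at most $\nu-1+c$ members. This gives $Q\ge0$ on $\{0,1\}^m$. At any other integer point, the last term of $Q$ is at least $m^2\|z\|_\infty^2$, which bounds the absolute value of the remaining terms. ∎

We need some room for perturbation. Let $T\subset\mathbb Z^m$ consist of $0$, the unit vectors, their negatives, and the sums of two distinct unit vectors. Evaluation on $T$ is an isomorphism from the quadratic polynomials to $\mathbb R^T$. Let $F_T$ be the average over $T$, and put
$$F=(1-m^{-6})F_0+m^{-6}F_T.$$
Since $Q\le5m^2$ on $T$, we have $F(Q)\le-p/2$.

Let $\mu$ and $\Sigma$ be the formal mean and covariance of $z$ under $F$. If the covariance under $F_0$ is not positive semidefinite, the graph is not 3-colorable. Otherwise $\Sigma\succeq2m^{-6}|T|^{-1}I$, and we assume this below.

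### 6.2. The parameters of the array

The construction uses two large integers $H$ and $g\ge H$. Constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(m)}$ and do not depend on $H$ or $g$. We choose first $H$ and then $g$ large enough for the estimates below. Polynomially many bits suffice for both.

Write $\Sigma^{-1}=U^{\mathsf T}U$, where $U$ is lower triangular with positive diagonal. Following the idea of [11], form an integer matrix $B$ with rows $0,\dots,m$ and columns $1,\dots,m$ such that
$$|B_{jk}-HU_{jk}|\le1\ \ (k\le j),\qquad B_{j,j+1}=1,\qquad B_{jk}=0\ \ (k>j+1).$$
Its first $m$ rows form a unimodular matrix, and
$$B^{\mathsf T}B=H^2\Sigma^{-1}+O(H).\tag{10}$$

Put $w_m=1$ and $w_{k-1}=-\sum_{j\ge k}w_jB_{jk}$, so that $w^{\mathsf T}B=0$. Downward induction gives $|w_{k-1}|=HU_{kk}|w_k|(1+O(1/H))$. The $|w_j|$ are therefore nonzero and distinct. Change the signs of the negative $w_j$ and of the corresponding rows of $B$. This preserves (10) and $w^{\mathsf T}B=0$.

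Let $c=H^2\mathbf 1+B\mu$, and let $g$ be a multiple of the denominators of $\mu$. For $0\le j\le m$ define
$$s_j=gw_j,\qquad l_j=s_jc_j+1_{\{j=0\}}.$$
Then $n-1=H^2\sum_js_j$, so $K=g\,w^{\mathsf T}(y-H^2\mathbf 1)$. The equation
$$y=H^2\mathbf 1+Bz+(K/g)e_m\tag{11}$$
defines affine coordinates $(z,K)$ on $\mathbb R^{m+1}$. By unimodularity, $z$ is integral whenever $y$ is.

We now compute the moments of $z$ under $\tilde{\mathbb E}$. Put $C=\operatorname{diag}(V_j/s_j^2)=H^2(I+O(1/H))$. Formula (4) gives
$$\tilde{\mathbb E}y_j=\frac{l_j-V_j/V}{s_j}=c_j+O(1/g),\qquad\widetilde{\operatorname{Cov}}(y)=\frac RV\,C^{1/2}\Pi C^{1/2}.$$
Here $\Pi$ is the orthogonal projection onto the hyperplane perpendicular to $(\sqrt{V_j})_j$. That hyperplane is the column space of $C^{-1/2}B$. Since $\tilde{\mathbb E}$ vanishes on $K\mathcal P_1$, equations (10) and (11) yield
$$\tilde{\mathbb E}z=\mu+O(1/H),\qquad\widetilde{\operatorname{Cov}}(z)=\frac RV\,(B^{\mathsf T}C^{-1}B)^{-1}=\Sigma+O(1/H).\tag{12}$$

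**Theorem 6.2.** *Fix $\varepsilon>0$. For unrestricted $\sigma$ and parameters given in binary, it is NP-hard to distinguish $D_2=R_2$ from $D_2\ge R_2+R_2^{1-\varepsilon}$.*

*Proof.* We reduce from 3-colorability [4]. If the graph fails the covariance test of Section 6.1, output the parameters $6^3$, for which $R_2=16$ and $D_2\ge36$. Otherwise output the parameters constructed above. This takes polynomial time.

Suppose that the graph is 3-colorable. Then $F$ is expectation under a law on $\{-1,0,1\}^m$ that gives mass at least $m^{-6}/|T|$ to each point of $T$. By (12), the functional $\tilde{\mathbb E}-F$ on quadratics in $z$ is represented by signed masses of size $O(1/H)$ on $T$. Adding them gives a probability measure.

Transfer this measure to $y=H^2\mathbf 1+Bz$. It is supported on integer zeros of $K$ with $0\le y_j\le2c_j\le l_j$. It represents $\tilde{\mathbb E}$ on all of $\mathcal P_2$, since both functionals vanish on $K\mathcal P_1$.

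It remains to check a character $\chi$ of weight at least three. Condition on the positions of the zeros of $x$. Each coordinate on which $\chi$ is nontrivial then contributes a factor $1$ if it is zero, and a factor $-1/(s_j-1)$ otherwise. Keep three of these factors and bound the absolute value of each by $1_{\{x_i=0\}}+2/g$. Any $k$ specified coordinates are all zero with probability at most $(\max_jy_j/l_j)^k\le(2/g)^k$. Hence
$$|\phi_\chi(y)|\le(4/g)^3.$$
On the other hand, $R/g^2$ is bounded independently of $g$. For large $g$, Proposition 1(b) gives $D_2=R$.

Suppose now that the graph is not 3-colorable. Regard $Q$ as a polynomial in $y$ through (11). It is nonnegative on $\mathbb Z^{m+1}$, so every feasible $P$ satisfies $P(0)Q(l)\le\mathbb EQ$. By (12), $\tilde{\mathbb E}Q\le-p/4$, which means
$$Q(l)\ge R\,\mathbb EQ+(R-1)p/4.$$
In particular $Q(l)$ and $\mathbb EQ$ are positive, and
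$$D_2\ge R+\frac{(R-1)p}{4\,\mathbb EQ}.$$
The means and variances of the $y_j$ are $O(H^2)$, so $\mathbb EQ\le2^{\mathrm{poly}(m)}$ independently of $g$. Since $R\ge g$, a sufficiently large $g$ with polynomially many bits makes the last term at least $R^{1-\varepsilon}$. ∎

## 7. Other Strengths

Columns over one large alphabet raise the strength and multiply the LP bound by a known factor.

**Lemma 7.1.** *Let $r\ge1$ and $t+r\le n$, and let $S\ge D_{t+r}$ be an integer. Append $r$ columns with alphabet $\mathbb Z_S$, and let $D'$ denote the LP bound for the new parameters. Then $D'_{t+r}=S^rD_t$.*

*Proof.* Let $P'$ be feasible for the new parameters. Then $P(x)=S^rP'(0,x)$ is a probability measure on $G$, and $\hat P(\chi)=\sum_\psi\hat P'(\psi,\chi)$. So $P$ is feasible at strength $t$. This proves $D'_{t+r}\ge S^rD_t$.

Conversely, let $P_1$ and $P_2$ be optimal on $G$ at strengths $t$ and $t+r$. Choose $a\in\mathbb Z_S$ uniformly. Put $x=0$ if $a=0$, and otherwise draw $x$ from $(SP_2-\delta_0)/(S-1)$. This is a probability measure because $P_2(0)\ge1/S$. The Fourier coefficient of $(a,x)$ at $(\psi,\chi)$ is $\hat P_2(\chi)$ for trivial $\psi$, and $(1-\hat P_2(\chi))/(S-1)$ otherwise.

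Take $r$ independent copies $(a_i,x_i)$ and an independent $x_0$ with law $P_1$. Form $(a_1,\dots,a_r,\ x_0+\dots+x_r)$. At a character that is nontrivial on $j$ new columns and equals $\chi$ on $G$, its Fourier coefficient is
$$\hat P_1(\chi)\,\hat P_2(\chi)^{r-j}\Big(\frac{1-\hat P_2(\chi)}{S-1}\Big)^j\ge0.$$
Suppose the total weight is between $1$ and $t+r$. If $\chi$ is trivial, the third factor vanishes. Otherwise the second factor vanishes when $j<r$, and the first when $j=r$. The law is thus feasible, and its mass at zero is at least $S^{-r}P_1(0)$. ∎

**Theorem 7.2.** *For every fixed $t\ge2$, computing $\lceil D_t\rceil$ from parameters given in binary is NP-hard. For $t\ge4$ it is NP-hard with at most four alphabets.*

*Proof.* The Rao bound is an integer, so the cases $t=2$ and $t=4$ follow from Theorems 6.2 and 5.2. For $t=3$ put $t_0=2$, and for $t\ge5$ put $t_0=4$. Apply Lemma 7.1 to the hard instances of strength $t_0$, with $r=t-t_0$. Then $\lceil D'_t\rceil=S^rR_{t_0}$ exactly when $D_{t_0}=R_{t_0}$.

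It remains to choose $S$. By [7, Theorem 1.1], for every $q\ge2$ and $1\le t\le n$ there is an array of strength $t$ with $n$ columns over $q$ symbols and at most $(cqn/t)^{ct}$ rows, where $c$ is absolute. Take $q=\prod_js_j$ and reduce the entries in block $j$ modulo $s_j$. This bounds $D_t$ and gives a valid $S$ with polynomially many bits. ∎

**Remark.** Dropping the inequalities $\hat P\ge0$ gives a bound between $R_t$ and $D_t$. Its reciprocal is the largest probability that $n$ events all occur, when they are $t$-wise independent and $l_j$ of them have probability $1/s_j$. Our arguments for negative instances never use those inequalities. Theorems 5.2 and 6.2 therefore also hold for this mixed level version of the problem in [12, 1].

## 8. Examples

**Example 1.** The first example of [10] has strength four, alphabet sizes $13,10,7,5$ and equal block lengths. The pairs $(5,10)$ and $(7,13)$ give the minors $125$ and $273$, so $\Delta=1$. The weights $V_j/V$ are $(12,9,6,4)/31$, which gives $\rho^2=8118/961>5/3$. By Theorem 4.1 and (1), for every sufficiently large common block length $\ell$,
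$$D_4=R_4=1+\frac{961\ell^2-215\ell}{2}.$$
Our proof gives no explicit threshold, so it does not decide the case $\ell=20$ used in [10].

**Example 2.** With a single alphabet of size $s$, equation (3) at strength four has an integer zero only if $(s-2)^2+4(s-1)(n-1)$ is a square. By Proposition 1(a), $D_4>R_4$ for all $n$ outside a set of density zero. The behavior in Example 1 is therefore specific to mixed levels.

**Example 3.** The alphabet sizes $5,8,11$ are those of Section 5.2 with $b=3$. By (9), no integer is admissible when $3$ divides $n$. For every such $n\ge4$, the LP bound of strength four is strictly larger than the Rao bound, however the columns are divided among the three alphabets.
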